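\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=170mm,top=22mm,bottom=22mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Minimal two-level partial profile choice designs under the broader main effects model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every number of factors $n$, choice set size $m$ and profile strength $\rho<n$, we determine the least number of choice sets with which all main effects are estimable in the presence of two factor interactions. For pairs it is $2n-\lfloor n/\lceil n/\rho\rceil\rfloor$, which is always less than folding over requires. We obtain $A$-, $D$- and $E$-optimal paired designs of this size when $\rho$ is a Hadamard order dividing $n$. We also show that orthogonality of main effects to interactions requires at least $2n/\min(m-1,\rho)$ choice sets.
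\end{abstract}

\end{frontmatter}

\section{Introduction}

In a choice experiment, a respondent is shown $N$ choice sets and selects one of the $m$ profiles in each. The profiles considered here are level combinations of $n$ two-level factors. To keep the task manageable, a partial profile design lets at most $\rho<n$ factors vary within a choice set. The number $\rho$ is the profile strength.

A factor that is held constant drops out of the comparison only if it does not interact with the factors that vary. This matters under the broader main effects model, in which the main effects are of interest and the two factor interactions are nuisance parameters. With full profiles, interactions cost nothing, because they cancel when a profile is compared with its complement. Thus $n$ pairs suffice. With partial profiles, a choice set cannot contain a profile together with its complement. \citet{MD} remove the interactions by folding over, that is, by adjoining to a design its complement. This takes at least $2n$ pairs. They note that $n$ pairs are needed under the main effects model, but give no lower bound for the broader model. We ask how many choice sets the broader model really needs, and whether the doubling can be avoided.

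To our knowledge this question has not been studied. Full profile designs for the broader main effects model are given by \citet{SCD} and \citet{Manna}. Other work on partial profiles with interactions, such as \citet{GGHS}, \citet{Gr} and \citet{MK}, aims at estimating the interactions as well. The closest lower bound is that of \citet{Webb} and \citet{Margolin}: a two-level factorial plan whose main effects are estimable in the presence of two factor interactions has at least $2n$ runs. For choice designs it gives $Nm\ge 2n$, which does not involve $\rho$ and for pairs says only that $N\ge n$.

In this paper we find the exact minimum for all $n$, $m$ and $\rho<n$ (Theorem \ref{main}). For pairs it is $2n-\lfloor n/\lceil n/\rho\rceil\rfloor$. This equals $\lceil 3n/2\rceil$ when $\rho\ge n/2$, and $2n-\rho$ when $\rho$ divides $n$. For larger choice sets the answer depends on the parity of $m$. When $\rho$ divides $n$, we also find the information matrices of all minimal paired designs, and obtain optimal ones from Hadamard matrices. Finally, we show that the saving is lost if the main effects must be orthogonal to the interactions. In particular, the folded weighing matrix designs of \citet{MD} are the smallest paired designs that attain their bound on the information.

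Section 2 gives the set-up and a rank inequality for the interaction contrasts. Section 3 determines the minimum number of choice sets, and Section 4 treats optimal designs.

\section{General set-up and estimability}

We code the levels 0 and 1 as $-1$ and $+1$, so that a profile is a column vector $a\in\{-1,1\}^n$. Throughout,
\[
1\le\rho<n,\qquad 2\le m\le 2^\rho,\qquad r=\min(m-1,\rho).
\]
A choice set $S$ consists of $m$ distinct profiles. A factor is active in $S$ if it takes both levels there, and $A(S)$ denotes the set of active factors. As in the definition of \citet[Section 2]{MD}, we require $|A(S)|\le\rho$. A design is a list $d=(S_1,\ldots,S_N)$ of choice sets. Any two profiles of a choice set, taken in some fixed order, form a component pair. Pairs from different choice sets are regarded as different.

Under the broader main effects model the utility of a profile is
\[
u(a)=\beta'a+\sum_{j<l}\gamma_{jl}a_ja_l .
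\]
For the multinomial logit model with equally attractive options \citep{SB}, the information matrix $C$ for the main effects, scaled as in \citet{MD}, is given by
\begin{equation}\label{C}
\beta'C\beta=\frac{1}{2^nNm^2}\,\min_\gamma\sum_{(a,b)}\{u(a)-u(b)\}^2 ,
\end{equation}
where the sum is over all component pairs. The design is \emph{connected} if $C$ is positive definite, and $\D_{N,n,m,\rho}$ is the class of connected designs with $N$ choice sets. If the options are not equally attractive, the terms of (\ref{C}) only acquire positive weights, so this class stays the same. Let $N_0(n,m,\rho)$ be the least $N$ for which it is not empty.

For a component pair $e=(a,b)$, put
\[
x_e=a-b,\qquad y_e=aa'-bb' .
\]
The matrix $y_e$ is symmetric with zero diagonal, and its entries are the interaction contrasts of the pair. Observe that
\begin{equation}\label{col}
\text{if } a_l=b_l=z, \text{ then the $l$-th column of $y_e$ is } zx_e .
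\end{equation}
Since $\rho<n$, such a factor $l$ always exists, and so $y_e\ne0$.

For a family $P$ of component pairs, let $V(P)$ be the span of the profiles occurring in $P$, let $Y(P)=\spn\{y_e:e\in P\}$, and let
\[
E(P)=\Big\{\sum_{e\in P}c_ex_e:\ \sum_{e\in P}c_ey_e=0\Big\}\subseteq V(P).
\]
We apply this notation to a choice set or a design by taking all its component pairs. The first lemma shows that $E(d)$ is the space of estimable main effect contrasts. Call a polynomial in $a_1,\ldots,a_n$ of degree at most two \emph{invisible} if it is constant on each choice set of $d$.

\begin{lemma}\label{est}
For $\beta\in\R^n$ the following are equivalent: (i) $C\beta=0$; (ii) $\beta'a$ is the linear part of an invisible polynomial; (iii) $\beta$ is orthogonal to $E(d)$. In particular, $d$ is connected if and only if $E(d)=\R^n$.
\end{lemma}

\begin{proof}
By (\ref{C}), (i) holds if and only if $u$ is invisible for some $\gamma$. This is (ii), because $a_j^2=1$ on profiles. It also says that some linear functional $\phi$ satisfies $\phi(y_e)=\beta'x_e$ for all $e$. Such a functional exists if and only if $\sum c_ey_e=0$ implies $\sum c_e\beta'x_e=0$, which is (iii).
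\end{proof}

The vectors $(x_e,y_e)$ of one choice set span a space of dimension at most $m-1$. Projecting the span of all these vectors onto the second component gives image $Y(d)$ and kernel $E(d)\times\{0\}$. Hence
\begin{equation}\label{df}
\dim E(d)+\dim Y(d)=\dim\spn\{(x_e,y_e)\}\le N(m-1).
\end{equation}
We therefore need a lower bound for $\dim Y(d)$. A \emph{splitting} of $P$ is a partition into non-empty families $P'$ and $P''$ with $Y(P')\cap Y(P'')=\{0\}$. A non-empty family with no splitting is \emph{indecomposable}. Put
\[
\delta(P)=\dim V(P)-\dim Y(P).
\]
The next proof enlarges a family by one minimal dependence at a time. This is the ear decomposition of a matroid, which \citet{LP} used to prove a similar inequality for matrices of rank one. Our matrices $y_e$ have rank two.

\begin{lemma}\label{ear}
If $P$ is indecomposable and $P_0$ is a non-empty subfamily of $P$, then $\delta(P)\le\delta(P_0)$. In particular, $\delta(P)\le1$.
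\end{lemma}

\begin{proof}
Suppose $P_0\ne P$. By induction it is enough to find a strictly larger subfamily $P_1$ with $\delta(P_1)\le\delta(P_0)$. As $P$ is indecomposable, there is a subfamily $R\subseteq P\setminus P_0$ with $Y(R)\cap Y(P_0)\ne\{0\}$. Take one of least size $t$, put $P_1=P_0\cup R$, and choose
\[
0\ne M=\sum_{e\in R}c_ey_e\in Y(P_0).
\]
By minimality, all $c_e$ are non-zero, the $y_e$ with $e\in R$ are linearly independent, and the span of any $t-1$ of them meets $Y(P_0)$ only in zero. Thus $\dim Y(P_1)-\dim Y(P_0)=t-1$.

Let $G$ be the $2t\times n$ matrix with rows $a'$ and $b'$ for each $(a,b)\in R$. Then $M=G'DG$, where $D$ is a non-singular diagonal matrix with entries $\pm c_e$. Let $U=\{Gw:w\in V(P_0)^\perp\}$. The kernel of $G$ on $V(P_0)^\perp$ is $V(P_1)^\perp$, so
\[
\dim U=\dim V(P_1)-\dim V(P_0).
\]
Every matrix of $Y(P_0)$ annihilates $V(P_0)^\perp$. Hence $G'D$ annihilates $U$, and $\dim U\le 2t-\rank G$. Moreover, $U$ is not the whole column space of $G$, since otherwise $M=0$. So $\dim U\le\rank G-1$. Adding the two inequalities gives $2\dim U\le 2t-1$. Therefore $\dim U\le t-1$ and $\delta(P_1)\le\delta(P_0)$.

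For the last assertion take $P_0$ to be a single pair, for which $\delta(P_0)=2-1=1$.
\end{proof}

\begin{lemma}\label{parts}
The choice sets of any design $d$ can be partitioned into indecomposable designs $d_1,d_2,\ldots$, called its parts, such that $Y(d)=\bigoplus_iY(d_i)$ and $E(d)=\sum_iE(d_i)$.
\end{lemma}

\begin{proof}
Three profiles of a choice set give three non-zero matrices $y_e$, each lying in the span of the other two. These must be on the same side of any splitting. It follows that a splitting never separates two pairs of the same choice set. Splitting repeatedly now gives the $d_i$ and the direct sum. Because the sum is direct, a relation $\sum c_ey_e=0$ holds in each part separately, and so $E(d)=\sum_iE(d_i)$.
\end{proof}

\section{Minimal designs under the broader main effects model}

We first derive lower bounds for $N$, and then construct designs that attain them. The first bound counts active factors.

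\begin{lemma}\label{active}
If $d\in\D_{N,n,m,\rho}$, then $N\rho\ge 2n-1$.
\end{lemma}

\begin{proof}
By Lemma \ref{est}, every invisible polynomial has zero linear part. In particular, every factor is active somewhere. If each is active in at least two choice sets, then $N\rho\ge2n$. Otherwise there is a choice set $S$ for which the set $L$ of factors active only in $S$ is not empty.

Let $j\notin A(S)$ have level $z$ in $S$, and suppose that $j$ is active in at most $|L|$ choice sets. The factors of $L$ are constant in each of these. An affine function of these factors has $|L|+1$ coefficients, so some non-zero such function $g_0+g_1(a)$ vanishes on all those choice sets. Then $\{g_0+g_1(a)\}(a_j-z)$ vanishes on them and on $S$, and is constant on every other choice set. Its linear part $g_0a_j-zg_1(a)$ is not zero, a contradiction.

Thus every factor outside $A(S)$ is active at least $|L|+1$ times. With $\alpha=|A(S)|<n$, we get
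\[
N\rho\ge|L|+2(\alpha-|L|)+(|L|+1)(n-\alpha)=2n-|L|+(|L|-1)(n-\alpha)\ge2n-1. \qedhere
\]
\end{proof}

By the matrix of a choice set we mean the $m\times n$ matrix whose rows are its profiles.

\begin{lemma}\label{once}
Suppose that $E(d)=V(d)$ and that factor $l$ is active in just one choice set $S$ of $d$. For $\epsilon=\pm1$, let $d_\epsilon$ consist of the choice sets in which $l$ is constant at level $\epsilon$, and let $J_\epsilon$ be the set of factors that are active in no choice set of $d_\epsilon$. Then
\begin{itemize}
\item[(a)] $J_\epsilon\subseteq A(S)$;
\item[(b)] in the matrix of $S$, the columns indexed by $J_\epsilon$ have rank at most $|\{a\in S:a_l=\epsilon\}|$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $E(d)=V(d)$, Lemma \ref{est} shows that the linear part of an invisible polynomial vanishes at every profile of $d$.

(a) Suppose $j\in J_\epsilon$ is constant at level $z$ in $S$. The polynomial $(1+\epsilon a_l)(a_j-z)$ vanishes on $S$ and on $d_{-\epsilon}$, and is constant on each choice set of $d_\epsilon$. Its linear part $a_j-\epsilon za_l$ equals $2z$ at a profile of $S$ with $a_l=-\epsilon$, a contradiction.

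(b) Let $g$ be a linear form in the factors of $J_\epsilon$ that vanishes on $\{a\in S:a_l=\epsilon\}$. Then $(1+\epsilon a_l)g(a)$ is invisible for the same reasons as in (a), and its linear part is $g$. So $g$ vanishes on all of $S$. Hence deleting the rows with $a_l=-\epsilon$ does not lower the rank of these columns.
\end{proof}

For even $m$ we write
\begin{equation}\label{k}
h=\frac m2-1,\qquad k=\Big\lceil\frac{n+h}{\rho}\Big\rceil .
\end{equation}

\begin{lemma}\label{crit}
An indecomposable design $d$ with $N$ choice sets satisfies
\[
2\dim E(d)\le N(m-1)+1 .
\]
If equality holds, then $E(d)=V(d)$, $\delta(d)=1$, every factor is active somewhere in $d$, $m$ is even and $N\ge2k-1$.
\end{lemma}

\begin{proof}
By Lemma \ref{ear} and (\ref{df}),
\[
2\dim E(d)\le\dim E(d)+\dim V(d)\le\dim E(d)+\dim Y(d)+1\le N(m-1)+1 .
\]
Assume equality. Then $E(d)=V(d)$, $\delta(d)=1$, $m$ is even and $N=2t-1$ is odd. Every factor $j$ is active somewhere, since otherwise $a_j$ would be invisible and would have to vanish at the profiles of $d$. It remains to show that $n\le t\rho-h$, for then $t\ge k$.

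Equality in (\ref{df}) means that the vectors $(x_e,y_e)$ of each choice set $S$ span a space of dimension $m-1$. By (\ref{col}), within $S$ the vector $x_e$ is a fixed linear function of $y_e$. Hence $\dim Y(S)=m-1$. Lemma \ref{ear} gives $\delta(S)\ge\delta(d)=1$, so the matrix of $S$ has rank $m$. Its constant columns have rank one, and therefore $\rho\ge m-1>2h$.

If every factor is active at least twice, then $n\le(2t-1)\rho/2\le t\rho-h$. Otherwise take $l$ and $S$ as in Lemma \ref{once}. For either sign,
\begin{equation}\label{cover}
n\le|d_\epsilon|\rho+|J_\epsilon|,
\end{equation}
and $|J_\epsilon|\le\rho$ by part (a) of that lemma. If $|d_\epsilon|\le t-2$ for some $\epsilon$, then $n\le(t-1)\rho\le t\rho-h$. We may thus assume that $|d_\epsilon|=t-1$ for both signs. Choose $\epsilon$ so that at most $m/2$ profiles of $S$ have $a_l=\epsilon$. By part (b), the columns indexed by $J_\epsilon$ together with the constant columns have rank at most $m/2+1$. The whole matrix has rank $m$, so at least $h$ factors of $A(S)$ lie outside $J_\epsilon$. Hence $|J_\epsilon|\le\rho-h$, and (\ref{cover}) gives $n\le t\rho-h$.
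\end{proof}

We call a part \emph{critical} if it attains equality in Lemma \ref{crit}.

We now turn to constructions. A \emph{signed partition} is a sequence $v_1,\ldots,v_s$ of non-zero vectors with entries $0,\pm1$ whose supports, called classes, partition the $n$ factors. Its \emph{walk} is the sequence of profiles $T_0,\ldots,T_{2s-1}$ given by
\[
T_0=v_1+\cdots+v_s,\qquad T_i=T_{i-1}-2v_i\quad(1\le i\le s),\qquad T_{s+i}=-T_i\quad(1\le i<s).
\]
Note that $T_s=-T_0$. Step $i$ is the pair $(T_{i-1},T_i)$. Class $i$ is changed at step $i$ and, if $i<s$, again at step $s+i$. When all classes are single factors, the walk is the one-at-a-time plan of \citet{Daniel}.

Cut the $2s-1$ steps into consecutive groups of $r$ steps, the last group possibly being shorter. The class sizes are \emph{admissible} if at most $\rho$ factors are changed in each group. In that case the profiles met in a group lie among $2^\rho$ profiles that agree on $n-\rho$ factors. There are at most $r+1\le m$ of them, so they can be completed to a choice set. We call the resulting design a \emph{walk design}.

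\begin{lemma}\label{walk}
A walk design $d$ has $\lceil(2s-1)/r\rceil$ choice sets, and $E(d)$ contains $v_1,\ldots,v_s$.
\end{lemma}

\begin{proof}
Every step is a component pair. For $0\le i<s$, summing $(x_e,y_e)$ over steps $i+1,\ldots,i+s$ gives $(2T_i,0)$, because $T_{s+i}=-T_i$. So $E(d)$ contains $T_0,\ldots,T_{s-1}$ and $T_s=-T_0$, and hence each $v_i=(T_{i-1}-T_i)/2$.
\end{proof}

A walk estimates $s$ contrasts with $2s-1$ steps, one fewer than folding over uses. We therefore want as many walks as possible. The next two lemmas show how short they can be and how to make them independent.

\begin{lemma}\label{sizes}
Let $m\le\rho$ be even. Suppose that $N'\ge2k-1$ and $s=\lceil N'r/2\rceil\le n$. Then there are admissible sizes for $s$ classes, and the corresponding walk designs have at most $N'$ choice sets.
\end{lemma}

\begin{proof}
Here $r=2h+1$. Put $t=\lceil N'/2\rceil\ge k$. Then $s=tr-h$ if $N'$ is odd, and $s=tr$ if $N'$ is even. Mark the classes numbered $ir-h$, $1\le i\le t$. The $i$-th marked class is changed at step $ir-h$, which lies in group $i$. If it is changed again, this happens at step $(t+i)r-2h$ or $(t+i)r-h$, which lies in group $t+i$. So each group has at most one step that changes a marked class.

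Give the unmarked classes size 1, and the marked classes any sizes from 1 to $\rho-r+1$. Each group then changes at most $\rho$ factors. The sum of the sizes can be any integer from $s$ to $s+t(\rho-r)$. This range contains $n$, since $s+t(\rho-r)\ge t\rho-h\ge n$. Finally, $2s-1\le N'r$.
\end{proof}

\begin{lemma}\label{generic}
Let $U$ be a subspace of $\R^n$, and let $s$ positive class sizes with sum $n$ be given. Then some signed partition with these sizes satisfies
\[
\dim(U+\spn\{v_1,\ldots,v_s\})=\min(n,\dim U+s).
\]
\end{lemma}

\begin{proof}
Let $g=\min(s,n-\dim U)$. Choose $g$ coordinate vectors that are linearly independent modulo $U$. Partition the factors into classes of the given sizes so that the $i$-th chosen coordinate lies in class $i$. The $i$-th chosen vector is a linear combination of the vectors that are $\pm1$ on class $i$ and zero elsewhere. Hence it can be replaced by one of them without losing independence modulo $U$. Do this for $i=1,\ldots,g$ in turn, and choose any signs on the remaining classes.
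\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $1\le\rho<n$ and $2\le m\le2^\rho$.
\begin{itemize}
\item[(a)] If $m$ is odd or $m>\rho$, then
\[
N_0(n,m,\rho)=\Big\lceil\frac{2n-1}{\min(m-1,\rho)}\Big\rceil .
\]
\item[(b)] If $m$ is even and $m\le\rho$, then
\[
N_0(n,m,\rho)=\Big\lceil\frac{2n}{m-1+1/(2k-1)}\Big\rceil,\qquad\text{where } k=\Big\lceil\frac{n+m/2-1}{\rho}\Big\rceil .
\]
\end{itemize}
In particular, $N_0(n,2,\rho)=2n-\lfloor n/\lceil n/\rho\rceil\rfloor$ for all $\rho<n$.
\end{theorem}

\begin{proof}
Let $d\in\D_{N,n,m,\rho}$ have $\kappa$ critical parts. By Lemmas \ref{est}, \ref{parts} and \ref{crit},
\begin{equation}\label{sum}
2n\le\sum_i2\dim E(d_i)\le N(m-1)+\kappa .
\end{equation}
Here $\kappa=0$ for odd $m$, and $\kappa\le N/(2k-1)$ for even $m$. This gives the lower bound in both cases when $m\le\rho$. When $m>\rho$, it is given by Lemma \ref{active}.

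Classes of size one are always admissible. So Lemma \ref{walk} with $s=n$ gives a connected design with $\lceil(2n-1)/r\rceil$ choice sets, which proves (a).

For (b), let $N$ be the stated number and put $c=\lfloor N/(2k-1)\rfloor$. Then $Nr+c\ge2n$, where $r=m-1$ is odd. If $Nr\ge2n-1$, the design just described has at most $N$ choice sets. Otherwise $c\ge2$, and we write
\[
N=N_1+\cdots+N_c,\qquad N_1=\cdots=N_{c-1}=2k-1,\qquad N_c\ge2k-1 .
\]
The numbers $s_i=\lceil N_ir/2\rceil$ are at most $n$. They satisfy $2\sum s_i\ge Nr+c-1\ge2n-1$, and so $\sum s_i\ge n$. For each $i$ take admissible sizes for $s_i$ classes from Lemma \ref{sizes}. Choose $c$ signed partitions with these sizes in succession by Lemma \ref{generic}, taking for $U$ the span of the vectors already chosen. Together they span $\R^n$. By Lemma \ref{walk}, the union of their walk designs is connected, and it has at most $N$ choice sets.

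For $m=2$ and $\rho\ge2$, part (b) gives $\lceil2n-n/k\rceil$ with $k=\lceil n/\rho\rceil$. For $\rho=1$, part (a) gives $2n-1$, which agrees with the same formula.
\end{proof}

\begin{exmp}
Let $n=10$, $m=4$ and $\rho=6$. Then $k=2$ and $N_0=6$, whereas a connected design obtained by folding over has at least $2\lceil10/3\rceil=8$ choice sets. Two walks with class sizes $(1,4,1,1,3)$ give the following minimal design, written with levels 0 and 1.
\[
\begin{array}{cccc}
(1111111111,&0111111111,&0000011111,&0000001111)\\
(0000001111,&0000000111,&0000000000,&1000000000)\\
(1000000000,&1111100000,&1111110000,&1111111000)\\[4pt]
(1111111110,&1011111110,&0010100110,&0000100110)\\
(0000100110,&0000100010,&0000000001,&0100000001)\\
(0100000001,&1101011001,&1111011001,&1111011101)
\end{array}
\]
\end{exmp}

Table \ref{tab} lists the minimum for pairs over the range of parameters tabulated by \citet{MD}.

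\begin{table}[ht]
\caption{Least number of pairs $N_0(n,2,\rho)$ under the broader main effects model.}
\label{tab}
\centering
\begin{tabular}{|c|ccccccccccccc|}
\hline
$\rho\diagdown n$&3&4&5&6&7&8&9&10&11&12&13&14&15\\
\hline
2&5&6&9&10&13&14&17&18&21&22&25&26&29\\
3& &6&8&9&12&14&15&18&20&21&24&26&27\\
4& & &8&9&11&12&15&17&19&20&23&25&27\\
5& & & &9&11&12&14&15&19&20&22&24&25\\
6& & & & &11&12&14&15&17&18&22&24&25\\
\hline
\end{tabular}
\end{table}

\begin{remark}
For pairs, the first constant factor is the expensive one. It raises the minimum from $n$ to $\lceil3n/2\rceil$, and up to half of the factors can then be held constant with no further increase. For odd $m$, the minimum is at most one below the $2\lceil n/r\rceil$ choice sets that folding over requires.
\end{remark}

\begin{remark}
Sometimes exactly $\rho$ active factors are required in every choice set. All our lower bounds remain valid under this convention. The value in Theorem \ref{main} is still attained when $m>\rho$, by taking the last $\rho$ steps of the walk as the final group. It is also attained when $m=2$ and $\rho$ divides $n$, by the designs of the next section. We have not determined the minimum under this convention in general.
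\end{remark}

\section{Optimal designs with few choice sets}

We first look for the best designs among the minimal paired designs, and then determine what orthogonality costs.

Let $m=2$ and $n=k\rho$ with $k\ge2$, so that $N_0=2n-\rho$. Call an $n\times n$ matrix $X$ \emph{resolvable} if its rows, taken $k$ at a time in order, form $\rho$ signed partitions with all classes of size $\rho$. Let $d(X)$ be the union of the $\rho$ corresponding walk designs, and let
\[
\Omega=I_\rho\otimes\diag\Big(2,\ldots,2,\frac{2}{k+1}\Big),
\]
where the second matrix has order $k$.

\begin{theorem}\label{info}
Let $n=k\rho$ with $k\ge2$, and let $N=2n-\rho$. Every design in $\D_{N,n,2,\rho}$ has
\begin{equation}\label{XOX}
C=\frac{1}{2^nN}X'\Omega X
\end{equation}
for some non-singular resolvable matrix $X$. Conversely, for every such $X$, the design $d(X)$ belongs to $\D_{N,n,2,\rho}$ and satisfies (\ref{XOX}).
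\end{theorem}

\begin{proof}
Let $d\in\D_{N,n,2,\rho}$. By (\ref{sum}), it has at least $\rho$ critical parts. Each has at least $2k-1$ pairs, and $N=\rho(2k-1)$. So there are exactly $\rho$ parts, each critical with $2k-1$ pairs. By Lemma \ref{crit}, each has $\dim V=k$ and $\dim Y=k-1$.

Consider one part. As $(2k-1)\rho<2n$, some factor $l$ is active in just one of its pairs, say $e_k=(a,b)$. By Lemma \ref{once}(a), the active sets of $e_k$ and of the pairs in $d_\epsilon$ cover all $k\rho$ factors, for either $\epsilon$. Hence $|d_{1}|=|d_{-1}|=k-1$, and both covers are partitions into classes of size $\rho$.

Let $e_1,\ldots,e_{k-1}$ be the pairs of $d_1$, and write $x_i,y_i$ for $x_{e_i},y_{e_i}$. By (\ref{col}), the $l$-th columns of $y_1,\ldots,y_{k-1}$ are $x_1,\ldots,x_{k-1}$, which have disjoint supports. Thus $y_1,\ldots,y_{k-1}$ form a basis of $Y$, and a matrix of $Y$ is determined by its $l$-th column. For $e\in d_{-1}$ this column is $-x_e$. It is a linear combination of $x_1,\ldots,x_{k-1}$ with exactly $\rho$ non-zero entries, all $\pm2$. Therefore $(x_e,y_e)=\pm(x_i,-y_i)$ for some $i<k$, and different pairs $e$ give different $i$. The $l$-th column of $y_k$ is $\pm(a+b)$, whose entries are $\pm2$ at all factors not active in $e_k$. So $y_k=\sum_{i<k}\alpha_iy_i$ with all $\alpha_i=\pm1$.

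Put $\theta_i=\beta'x_i$, and let $\eta_i$ be the contribution of the interactions to the utility difference of $e_i$. Up to sign, the utility differences in this part are
\begin{equation}\label{diffs}
\theta_i+\eta_i\ \text{ and }\ \theta_i-\eta_i\quad(i<k),\qquad\theta_k+\sum_{i<k}\alpha_i\eta_i .
\end{equation}
The matrices $y_1,\ldots,y_{k-1}$ of all the parts together are linearly independent, so the $\eta_i$ vary freely with $\gamma$. The sum of squares of (\ref{diffs}) is least at $\eta_i=-\alpha_i\theta_k/(k+1)$, where it equals
\[
2\sum_{i<k}\theta_i^2+\frac{2}{k+1}\theta_k^2 .
\]
Let $X$ have the rows $x_1'/2,\ldots,x_k'/2$ for each part in turn. It is resolvable, and (\ref{C}) gives (\ref{XOX}). It is non-singular because $C$ is.

Conversely, if $X$ is non-singular and resolvable, then $d(X)$ has $N$ pairs and is connected by Lemma \ref{walk}. By what we have shown, $\dim Y(d(X))=\rho(k-1)$. In each walk, the steps satisfy $x_i=2v_i$ for $i\le k$, $(x_{k+i},y_{k+i})=(-x_i,y_i)$ for $i<k$, and $y_1+\cdots+y_k=0$. So the matrices $y_1,\ldots,y_{k-1}$ of all the walks are linearly independent, and the utility differences again have the form (\ref{diffs}). The same calculation gives (\ref{XOX}).
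\end{proof}

Recall that a weighing matrix $W(n,\rho)$ is an $n\times n$ matrix $W$ with entries $0,\pm1$ and $WW'=\rho I_n$.

\begin{corollary}\label{ADE}
Let $n=k\rho$ with $k\ge2$. If $X$ is a resolvable $W(n,\rho)$, then $d(X)$ is $A$-, $D$- and $E$-optimal in $\D_{2n-\rho,n,2,\rho}$. Such an $X$ exists whenever there is a Hadamard matrix $H$ of order $\rho$.
\end{corollary}

\begin{proof}
The matrix $X'\Omega X$ has the same eigenvalues as $M=\Omega^{1/2}XX'\Omega^{1/2}$. For every resolvable $X$, the diagonal of $M$ is that of $\rho\Omega$. A positive definite $M$ satisfies $\trace M^{-1}\ge\sum1/M_{ii}$, $\det M\le\prod M_{ii}$ and $\lambda_{\min}(M)\le\min M_{ii}$. All three are equalities when $M$ is diagonal, as it is for a weighing matrix. For the last assertion, reorder the rows of $I_k\otimes H$ so that the $k$ copies of each row of $H$ come together.
\end{proof}

\begin{exmp}
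Let $n=6$ and $\rho=2$. The Hadamard matrix of order 2 gives the walks
\[
\begin{array}{cccccc}
111111,&001111,&000011,&000000,&110000,&111100;\\
101010,&011010,&010110,&010101,&100101,&101001.
\end{array}
\]
The ten pairs of consecutive profiles form an $A$-, $D$- and $E$-optimal design in $\D_{10,6,2,2}$. No design with nine pairs is connected.
\end{exmp}

We return to general $n$, $m$ and $\rho$. Let $C_0$ be the information matrix under the main effects model, obtained by putting $\gamma=0$ in (\ref{C}). Then $C_0-C$ is non-negative definite. It is zero if and only if the cross terms between $\beta$ and $\gamma$ vanish, that is,
\begin{equation}\label{orth}
\sum_{(a,b)}(a_i-b_i)(a_ja_l-b_jb_l)=0\qquad\text{for all }i,j,l .
\end{equation}
We then call the design \emph{orthogonal}. \citet[Lemma 3.2]{MD} show that $\trace C_0\le\tau$, where $\tau=\rho/2^n$ for even $m$ and $\tau=\rho(m^2-1)/(2^nm^2)$ for odd $m$. Their optimal designs for the broader model all have $C=(\tau/n)I_n$. We call a design with this property \emph{fully efficient}. It is necessarily orthogonal, because $\trace(C_0-C)\le0$.

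\begin{remark}
Relative to $(\tau/n)I_n$, the $D$-efficiency per pair of the designs in Corollary \ref{ADE} is
\[
\frac{2k}{2k-1}\,(k+1)^{-1/k}.
\]
For $k=2,\ldots,7$ this is $0.770$, $0.756$, $0.764$, $0.776$, $0.789$ and $0.800$. For $k\ge8$ it exceeds $9^{-1/8}>0.75$, and it tends to one as $k$ grows. So these minimal designs are always more than $75\%$ efficient.
\end{remark}

The last theorem shows that some loss is unavoidable with so few choice sets. The reason is that, in an orthogonal design, no choice set can carry more than half of the information on any contrast.

\begin{theorem}\label{double}
If $d\in\D_{N,n,m,\rho}$ is orthogonal, then $N\ge2n/r$. If equality holds, then $d$ is the union of two designs with $n/r$ choice sets each, both having the same matrix $C_0$ as $d$.
\end{theorem}

\begin{proof}
Let $\mu_p$ be the mean of the profiles of $S_p$, and put
\[
K_p=\sum_{a\in S_p}(a-\mu_p)(a-\mu_p)',\qquad K=\sum_pK_p=2^nNm\,C_0 .
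\]
Then $\rank K_p\le r$ and $K$ is positive definite. Condition (\ref{orth}) says that all the sums $\sigma_{i,jl}=\sum_p\sum_{a\in S_p}(a_i-\mu_{pi})a_ja_l$ vanish. Expanding about $\mu_p$ gives
\[
\sigma_{i,jl}+\sigma_{j,il}-\sigma_{l,ij}=\sum_p\sum_{a\in S_p}(a_i-\mu_{pi})(a_j-\mu_{pj})(a_l+\mu_{pl}).
\]
Hence, for every factor $l$ and every $v\in\R^n$,
\[
\sum_p\sum_{a\in S_p}\frac{a_l+\mu_{pl}}{2}\,\{v'(a-\mu_p)\}^2=0 .
\]
The weight $(a_l+\mu_{pl})/2$ is the level $\pm1$ of $l$ if $l$ is constant in $S_p$, and has absolute value less than one otherwise. Given $q$, take any factor $l$ that is constant in $S_q$. We obtain
\begin{equation}\label{half}
v'K_qv\le\sum_{p\ne q}v'K_pv .
\end{equation}
Equality requires that, for each $p\ne q$ with $v'K_pv>0$, factor $l$ is constant in $S_p$ at the level opposite to its level in $S_q$.

Put $Q_p=2K^{-1/2}K_pK^{-1/2}$, so that $\sum_pQ_p=2I_n$. By (\ref{half}), the eigenvalues of $Q_p$ lie in $[0,1]$. Therefore $2n=\sum_p\trace Q_p\le Nr$.

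Suppose $Nr=2n$. Then every $Q_p$ is an orthogonal projection of rank $r$. Form a graph on the choice sets by joining $p\ne q$ when $Q_pQ_q\ne0$. For such $p$ and $q$, choose $w$ with $Q_qw=w$ and $Q_pw\ne0$. Then $v=K^{-1/2}w$ gives equality in (\ref{half}), with $v'K_pv>0$. So every factor that is constant in $S_q$ is constant at the opposite level in $S_p$. A constant factor thus changes level along each edge of a closed path, and the graph is bipartite.

Within either side of a bipartition the $Q_p$ have mutually orthogonal ranges, so their sum is an orthogonal projection. These two projections add up to $2I_n$, and hence both equal $I_n$. Each side therefore has $n/r$ choice sets, and its matrices $K_p$ add up to $K/2$.
\end{proof}

\begin{corollary}
A fully efficient design has at least $2n/r$ choice sets. One with exactly $2n/r$ choice sets exists if and only if some design with $n/r$ choice sets has $C_0=(\tau/n)I_n$. In particular, a fully efficient paired design has at least $2n$ pairs, and $2n$ pairs suffice if and only if a $W(n,\rho)$ exists.
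\end{corollary}

\begin{proof}
The bound and the necessity of the condition follow from Theorem \ref{double}. Sufficiency is the construction of \citet[Theorem 4.2]{MD}: replacing every profile by its complement preserves $C_0$ and changes the sign of the sums in (\ref{orth}), so a design together with its complement is orthogonal. For a design with $n$ pairs, $C_0=X'X/(2^nn)$, where $X$ has the rows $x_e'/2$. This equals $(\tau/n)I_n$ exactly when $X$ is a $W(n,\rho)$.
\end{proof}

\end{document}
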